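# Pairwise Lie Algebraic Conditions for Accessibility and Sampled-Data Stabilization of Composite Analytic Systems without Lie Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many, possibly different, analytic systems driven by one common input. A *Lie factor* of a system is a local quotient whose vector fields generate a finite-dimensional Lie algebra. Suppose that, at a given state, each subsystem satisfies the accessibility rank condition and has no Lie factor. We prove that the parallel connection satisfies the rank condition if and only if every pair of subsystems does, and if and only if no two subsystems have a common factor. The result extends to acyclic interconnections, with the hypothesis imposed on the fibres of each node. Absence of Lie factors is characterized by a bracket test. It is exactly the property that allows a system to be tested against its partners one at a time, when the partners may have additional inputs. A second aim is global sampled-data stabilization of affine systems with unconstrained inputs. For input fields without Lie factors, we give pairwise conditions under which any locally Lipschitz drift coupling that vanishes at the origin is admissible, with no small-gain assumption. For parallel subsystems with complete input fields, full rank everywhere and no proper factors, we obtain a necessary and sufficient condition. We also answer a question of Agrachev, Baryshnikov and Sarychev on ensembles of rigid bodies.

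## 1. Introduction

A recurring problem in nonlinear control theory is to infer controllability or stabilizability of a composite system from properties of its parts. When all parts receive the same input, they cannot be treated one at a time. For single-input linear systems the answer goes back to Gilbert [10]: a parallel connection of controllable systems is controllable exactly when no two of them have a common eigenvalue. Nonlinear criteria are available for special classes; see [16] for certain polynomial systems and [4], [17] for bilinear systems. In [1] it is shown that a generic finite family of driftless systems is simultaneously controllable, and [3], [6] provide systems of which any number of identical copies can be steered between distinct states.

Two works outside control theory guided our formulation. One is Furstenberg's comparison of disjointness with absence of common factors [9]. The other is the theorem of Freitag, Jaoui and Moosa [8] that, for an algebraic differential equation of order greater than one, independence of any three distinct nonalgebraic solutions implies independence of any number of them.

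In [18], [19] Tsinias studied *Weak Global Asymptotic Stabilization by Sampled-Data Feedback* (SDF-WGAS) for two interconnected systems with a common input, under a small-gain condition. In the region where neither subsystem dominates, these works assume a property of the composite system itself: simultaneous decrease of two Lyapunov functions or, in the driftless case, the full rank condition. We ask when such a property can be deduced from the subsystems, for any number of them.

Section 2 contains a general result on subalgebras of finite codimension (Proposition 1). In Section 3 it is applied to acyclic networks

$$\Sigma_j:\ \dot x_j=F_j(x_{A(j)},u),\qquad x_j\in\mathbb R^{n_j},\quad j=1,\dots,N. \tag{1.1}$$

Here $\preceq$ is a partial order on $\{1,\dots,N\}$, $A(j):=\{k:k\preceq j\}$, and $x_S:=(x_k)_{k\in S}$. The case $A(j)=\{j\}$ for all $j$ is the *parallel connection*.

Our main result (Proposition 2) is a counterpart of Gilbert's theorem. For parallel subsystems that satisfy the rank condition and have no Lie factor, it says that the only obstruction to the joint rank condition is that two subsystems contain a copy of the same system in the same state. Linear and bilinear subsystems are excluded by the hypothesis. Proposition 3 shows that the hypothesis is sharp, and Example 1 shows that without it no test on subfamilies of bounded size exists. Example 2 answers Question 1 of [1].

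Section 4 concerns SDF-WGAS for

$$\dot x_j=f_j(x_1,\dots,x_N)+\sum_{i=1}^{\ell}u_iG_{ij}(x_{A(j)}),\qquad u\in\mathbb R^\ell,\quad j=1,\dots,N, \tag{1.2}$$

where the $G_{ij}$ are analytic and $f=(f_1,\dots,f_N)$ is locally Lipschitz with $f(0)=0$. The drift may contain arbitrary feedback loops, but the input fields may not. Proposition 4 gives pairwise sufficient conditions. Proposition 5 gives a necessary and sufficient condition for parallel subsystems with complete input fields, full rank, infinite-dimensional Lie algebras and no proper factors.

*Notation and Definitions:* A *system* is an equation $\dot x=F(x,u)$, $x\in\mathbb R^n$, where $u$ ranges over an arbitrary set and each $F(\cdot,u)$ is real analytic. Its Lie algebra is the one generated by the fields $F(\cdot,u)$. It satisfies the *rank condition* at $\xi$ if the values of this algebra at $\xi$ fill $\mathbb R^n$. Local statements are also used on analytic manifolds. For the Chow and orbit theorems we refer to [2].

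**Definition 1.** A *factor* at $\xi$ is a system $\dot z=Y(z,u)$ near $0\in\mathbb R^q$, $q\ge1$, together with an analytic submersion $\pi$, defined near $\xi$, such that

$$\pi(\xi)=0,\qquad D\pi(x)F(x,u)=Y(\pi(x),u). \tag{1.3}$$

It is *proper* if $q<n$, and it is a *Lie factor* if its Lie algebra is finite-dimensional. A *common factor* of two systems at $(\xi,\xi')$ is a pair of factors $\pi,\pi'$ at these states with the same $Y$. An *isomorphism*, local or global, is an analytic diffeomorphism carrying each $F(\cdot,u)$ to the corresponding field of the other system.

**Definition 2** (see [19]). System (1.2) is *SDF-WGAS* if, for every $\sigma>0$, one can assign to each state $\xi\ne0$ a time $T(\xi)\in(0,\sigma]$ and a bounded measurable control $u_\xi$ on $[0,T(\xi)]$ with the following property. Apply $u_\xi$ from the sampled state $\xi$, sample again after time $T(\xi)$, and repeat, using zero input if the origin is sampled. Then the sampling instants do not accumulate, and the origin is stable and globally attractive.

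## 2. A General Result

Let $L$ be a real Lie algebra of arbitrary dimension. Throughout this section, *subalgebra* means subalgebra of finite codimension. For a subalgebra $P$ and $r\ge0$, define

$$P^{(r)}:=\{a\in L:\ \operatorname{ad}b_1\cdots\operatorname{ad}b_s\,a\in P\ \text{ for all } 0\le s\le r,\ b_i\in L\}. \tag{2.1}$$

Then $P^{(0)}=P$ and

$$P^{(r+1)}=\{a\in P^{(r)}:[L,a]\subset P^{(r)}\},\qquad (P\cap Q)^{(r)}=P^{(r)}\cap Q^{(r)}; \tag{2.2a}$$

$$[P^{(r)},P^{(s)}]\subset P^{(r+s)}; \tag{2.2b}$$

$$[c,P]\subset P\ \Rightarrow\ [c,P^{(r)}]\subset P^{(r)}. \tag{2.2c}$$

The last two relations follow from the Leibniz rule. For (2.2b), note that in each resulting term either both entries of the bracket lie in $P$ or one lies in $P^{(1)}$.

The bracket embeds $P^{(r)}/P^{(r+1)}$ in $\operatorname{Hom}(L/P,L/P^{(r)})$, so by induction every $P^{(r)}$ has finite codimension. The intersection $P^{(\infty)}$ of all $P^{(r)}$ is the largest ideal of $L$ contained in $P$.

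For a subalgebra $H$, we call the pair $(L,H)$ *Lie-free* if

$$H+I=L\quad\text{for every ideal $I$ of finite codimension in }L. \tag{2.3}$$

This property is unchanged on dividing by an ideal contained in $H$. It also passes to towers: for $L\supset P\supset H$,

$$(L,P)\text{ and }(P,H)\text{ Lie-free}\ \Rightarrow\ (L,H)\text{ Lie-free}. \tag{2.4}$$

Indeed, $H+(I\cap P)=P$ and $P+I=L$.

**Proposition 1.** Let $H$ be a subalgebra of $L$.

(i) Suppose that $(L,H)$ is Lie-free and that $K_1,\dots,K_p$ are subalgebras with $H+K_i=L$ for each $i$. Then $K:=\bigcap_iK_i$ satisfies $H+K=L$, and $(K,H\cap K)$ is Lie-free.

(ii) Suppose that $(L,H)$ is Lie-free and that $K$ is a subalgebra such that $H\cup K$ generates $L$. Then $H+K=L$.

(iii) The pair $(L,H)$ is Lie-free if and only if $H+I_2=L$, where $I_2$ is the ideal of $L$ generated by $H^{(2)}$.

**Remark 1.** The filtration (2.1) is that of Guillemin and Sternberg [12]. The proof of (ii) is an elementary form of the characteristic variety arguments of Guillemin [11] and Fernando [7]. The Killing form argument in (iii) is classical; compare [13].

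**Proof of Proposition 1:** (i) Let $J$ be any subalgebra. The subspaces $H+J^{(r)}$ decrease and contain $H$, so there is an $r_0$ such that

$$P:=H+J^{(r_0)}=H+J^{(r)}\quad\text{for all } r\ge r_0. \tag{2.5}$$

Writing $P=H+J^{(r_0+1)}$ and using (2.2a), we get $[P,P]\subset H+J^{(r_0)}$. Thus $P$ is a subalgebra. By (2.3), it equals $L$ as soon as it contains an ideal of $L$ of finite codimension. We use this twice.

**Claim 1.** If $K$ is a subalgebra with $H+K=L$ and $J$ is an ideal of finite codimension in $K$, then $H+J^{(r)}=L$ for all $r$.

Let $P$ be as in (2.5) and put $M:=J^{(r_0)}\subset P$. By (2.2c), $[K,M]\subset M$. If $M\subset P^{(s)}$, then

$$[L,M]=[H,M]+[K,M]\subset P^{(s)}+M=P^{(s)},$$

so $M\subset P^{(s+1)}$. Hence $M\subset P^{(\infty)}$. The ideal $P^{(\infty)}$ therefore has finite codimension, and $P=L$.

**Claim 2.** If $H+K_1=H+K_2=L$, then $H+(K_1\cap K_2)=L$.

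Take $J:=K_1\cap K_2$ in (2.5) and put $r:=r_0+1$. By Claim 1, $L=H+K_i^{(s)}$ for $i=1,2$ and all $s$. By (2.2a),

$$[K_1^{(r)},K_2^{(r)}]\subset J^{(r_0)}\subset P.$$

For $a\in P\cap K_1^{(r)}$ we thus have $[a,L]=[a,H]+[a,K_2^{(r)}]\subset P$, that is,

$$P\cap K_1^{(r)}\subset P^{(1)}. \tag{2.6}$$

For $b\in P^{(1)}$, it follows from (2.6) that

$$[b,L]=[b,H]+[b,K_1^{(r+1)}]\subset P^{(1)}+(P\cap K_1^{(r)})=P^{(1)}.$$

So $P^{(1)}$ is an ideal of $L$, and again $P=L$. This proves Claim 2.

Induction on $p$ now gives $H+K=L$. If $J$ is an ideal of finite codimension in $K$, Claim 1 gives $H+J=L$, and hence $(H\cap K)+J=K$. This completes (i).

(ii) Suppose that a nonzero linear functional $\lambda$ on $L$ vanishes on $H+K$. Let $L$ act on its algebraic dual by $(a\mu)(b):=-\mu([a,b])$, and let $W$ be the smallest invariant subspace containing $\lambda$. The annihilator $I\subset L$ of $W$ is an ideal, and $\lambda$ vanishes on $H+I$. By (2.3),

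$$\dim W=\infty. \tag{2.7}$$

For a finite-dimensional subspace $E\subset W$ containing $\lambda$, set $E_{-1}:=0$ and

$$E_r:=\operatorname{span}\{a_1\cdots a_s\mu:\ 0\le s\le r,\ a_i\in L,\ \mu\in E\},\qquad \operatorname{gr}W:=\bigoplus_{r\ge0}E_r/E_{r-1}.$$

The spaces $E_r$ exhaust $W$. Each $a\in L$ induces an operator $\bar a$ of degree one on $\operatorname{gr}W$. These operators commute, since $ab-ba=[a,b]$ raises the index by at most one. Consequently

$$Z:=\{a\in L:\bar a\text{ is nilpotent}\}$$

is a linear subspace of $L$.

The subspace $Z$ does not depend on $E$. Indeed, for a second choice $E'$ there is a $c$ with $E_r\subset E'_{r+c}$ and $E'_r\subset E_{r+c}$ for all $r$. If $\bar a^p=0$, then $a^pE_r\subset E_{r+p-1}$ for all $r$, and so

$$a^{pk}E'_r\subset E'_{r+pk-k+2c}.$$

The choice $k=2c+1$ gives nilpotency with respect to $E'$.

Now let $M$ be either $H$ or $K$, and choose for $E$ the smallest $M$-invariant subspace containing $\lambda$. All its elements vanish on $M$, so it is finite-dimensional. Every $m\in M$ preserves each $E_r$. Hence $\bar m=0$, and $M\subset Z$.

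Moreover, $m$ induces an operator $D$ of degree zero on $\operatorname{gr}W$, with $D\bar a-\bar aD=\overline{[m,a]}$. If $\bar a^p=0$, taking the commutator with $D$ a total of $p$ times gives

$$0=p!\,\overline{[m,a]}^{\,p}+\bar aT,$$

where $T$ is a polynomial in the commuting operators $\bar b$, $b\in L$. Thus $\overline{[m,a]}$ is nilpotent, which shows that $[M,Z]\subset Z$.

It follows that $Z$ contains all iterated brackets of elements of $H\cup K$, so $Z=L$. Take $E$ as above with $M=H$, and let $a_1,\dots,a_n$ be a basis of $L$ modulo $H$. Then $\operatorname{gr}W$ is spanned by the spaces $\bar a_1^{i_1}\cdots\bar a_n^{i_n}E$, of which only finitely many are nonzero. This contradicts (2.7).

(iii) Necessity holds because $I_2$ has finite codimension. Conversely, suppose that $H+I\ne L$ for an ideal $I$ of finite codimension. Choose a maximal proper subalgebra $P\supset H+I$, and put $\mathfrak g:=L/P^{(\infty)}$, $\mathfrak p:=P/P^{(\infty)}$. Then $\mathfrak g$ is finite-dimensional, $\mathfrak p$ contains no nonzero ideal of $\mathfrak g$, and $\mathfrak p^{(r)}=0$ for large $r$. We show that $\mathfrak p^{(2)}=0$.

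**Case 1:** $\mathfrak g$ has a nonzero abelian ideal $\mathfrak a$. By maximality $\mathfrak g=\mathfrak p+\mathfrak a$. Hence $\mathfrak a\cap\mathfrak p$ is an ideal, so it is zero. Since $[\mathfrak p^{(1)},\mathfrak a]\subset\mathfrak a\cap\mathfrak p$, the space $\mathfrak p^{(1)}$ is also an ideal, and is zero.

**Case 2:** $\mathfrak g$ is semisimple. For $b\in\mathfrak p^{(2)}$ and $a\in\mathfrak g$, the map $\operatorname{ad}b\operatorname{ad}a$ sends $\mathfrak g$ into $\mathfrak p^{(1)}$ and, by (2.2b), sends $\mathfrak p^{(r)}$ into $\mathfrak p^{(r+1)}$ for $r\ge1$. Its trace is therefore zero. Nondegeneracy of the Killing form gives $b=0$.

In both cases $H^{(2)}\subset P^{(2)}=P^{(\infty)}$, so $H+I_2\subset P\ne L$. ∎

The next lemma turns subalgebras into factors. It is a variant of the equivalence theorems of Nagano [15] and Krener [14].

**Lemma 1.** Let $a\mapsto X_a$ be a homomorphism of $L$ into the analytic vector fields on a neighborhood of $\xi\in\mathbb R^n$, with $\{X_a(\xi):a\in L\}=\mathbb R^n$. Put $H:=\{a:X_a(\xi)=0\}$. Let $P\supset H$ be a subalgebra of codimension $q\ge1$, and let $a_1,\dots,a_q$ be a basis of $L$ modulo $P$. Then there are an analytic submersion $\pi$ into $\mathbb R^q$, defined near $\xi$, and analytic fields $Y_a$, such that

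$$\pi(\xi)=0,\qquad D\pi\,X_a=Y_a\circ\pi,\qquad Y_a(0)=0\iff a\in P. \tag{2.8}$$

The germs $Y_a$ depend only on $L$, $P$ and $a_1,\dots,a_q$, and not on the homomorphism.

**Proof:** By Nagano's theorem [15], there is an analytic submanifold $S$ through $\xi$ with $T_sS=\{X_p(s):p\in P\}$ for $s\in S$. Its dimension is $n-q$. Let

$$\theta_t:=\exp(t_1X_{a_1})\circ\cdots\circ\exp(t_qX_{a_q}).$$

The map $(t,s)\mapsto\theta_t(s)$ is a local diffeomorphism of $\mathbb R^q\times S$ at $(0,\xi)$. Define $\pi(\theta_t(s)):=t$.

For a vector field $X$, let $c(X,s)\in\mathbb R^q$ be the coordinates of $X(s)$ modulo $T_sS$ in the basis $X_{a_i}(s)$. For $b\in L$, the vector $c(X_b,s)$ is just the coordinate vector of $b$ modulo $P$.

The fields $B(t):=\theta_t^*X_b$ and $A_i(t):=(D\theta_t)^{-1}\partial\theta_t/\partial t_i$ are analytic in $(t,x)$. Their Taylor series in $t$ are the images under $X$ of the formal series

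$$e^{t_q\operatorname{ad}a_q}\cdots e^{t_1\operatorname{ad}a_1}b,\qquad e^{t_q\operatorname{ad}a_q}\cdots e^{t_{i+1}\operatorname{ad}a_{i+1}}a_i.$$

Hence $c(B(t),s)$ and $c(A_i(t),s)$ are analytic functions of $t$ that depend neither on $s$ nor on the homomorphism. The value $v$ of $D\pi\,X_b$ at $\theta_t(s)$ solves

$$\sum_iv_i\,c(A_i(t),s)=c(B(t),s),$$

whose matrix is the identity at $t=0$. Setting $Y_b(t):=v$ proves the lemma. By analyticity, the identities hold on one connected neighborhood for all $b$. ∎

**Remark 2.** In the setting of Lemma 1, $H^{(r)}$ consists of those $a$ for which $X_a$ has zero $r$-jet at $\xi$. This follows by induction, because bracketing with $X_b$ differentiates the lowest-order Taylor term of $X_a$ in the direction $X_b(\xi)$.

Consequently, a system satisfying the rank condition at $\xi$, with Lie algebra $L$, has no Lie factor at $\xi$ if and only if $(L,H)$ is Lie-free. Indeed, for a Lie factor, the kernel $I$ of $a\mapsto Y_a$ violates (2.3). Conversely, if $I$ violates (2.3), apply Lemma 1 to $P=H+I$. For $a\in I\subset P^{(\infty)}$ all jets of $Y_a$ at zero vanish. So $Y_a=0$, and the factor is a Lie factor.

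## 3. A Nonlinear Counterpart of Gilbert's Theorem

Consider the network (1.1), with Lie algebra $L$, and fix a state $\xi$. A set $S$ of nodes is *closed* if $A(j)\subset S$ for all $j\in S$. The corresponding equations then form a system $\Sigma_S$ of dimension $n_S:=\sum_{j\in S}n_j$. The $j$-th component $a_j$ of any $a\in L$ depends only on $x_{A(j)}$. For closed $S$,

$$H_S:=\{a\in L:\ a_j(\xi)=0\text{ for all }j\in S\} \tag{3.1}$$

is a subalgebra, and $H_{S\cup T}=H_S\cap H_T$. The system $\Sigma_S$ satisfies the rank condition at $\xi_S$ exactly when $H_S$ has codimension $n_S$.

Put $B(j):=A(j)\setminus\{j\}$. Fields in $H_{B(j)}$ are tangent to the slice $x_{B(j)}=\xi_{B(j)}$. Therefore

$$a\mapsto a_j(\cdot,\xi_{B(j)}),\qquad a\in H_{B(j)},$$

is a homomorphism onto a Lie algebra $L_j(\xi)$ of vector fields on $\mathbb R^{n_j}$, the *fibre algebra* of node $j$. It is determined by $\Sigma_{A(j)}$. In a parallel connection it is simply the Lie algebra of $\Sigma_j$.

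Let $I_j(\xi)$ be the ideal of $L_j(\xi)$ generated by its elements with zero 2-jet at $\xi_j$. We say that node $j$ is *Lie-free at $\xi$* if

$$\{a(\xi_j):a\in I_j(\xi)\}=\mathbb R^{n_j}. \tag{3.2}$$

When (3.2) holds, finitely many brackets certify it. By Proposition 1(iii) and Remark 2, it is equivalent to

$$\dim H_{B(j)}/H_{A(j)}=n_j\quad\text{and}\quad(H_{B(j)},H_{A(j)})\text{ is Lie-free}. \tag{3.3}$$

For a single system, (3.2) thus means that the rank condition holds and there is no Lie factor.

**Proposition 2.** (i) Assume that every node of the analytic acyclic network (1.1) is Lie-free at $\xi$. Then the following are equivalent:

- (a) The network satisfies the rank condition at $\xi$.
- (b) For all $j,k$, the system $\Sigma_{A(j)\cup A(k)}$ satisfies the rank condition at $\xi_{A(j)\cup A(k)}$.
- (c) For all $j,k$ and every common factor $(\pi,\pi')$ of $\Sigma_{A(j)}$ and $\Sigma_{A(k)}$ at $(\xi_{A(j)},\xi_{A(k)})$, the germ $\pi$ depends only on $x_{A(j)\cap A(k)}$.

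For a parallel connection, (c) says that no two subsystems have a common factor.

(ii) More generally, let $D$ be a closed set containing all nodes that are not Lie-free at $\xi$. Then (a) holds if and only if (b) holds and $\Sigma_D$ satisfies the rank condition at $\xi_D$.

**Proof:** We first isolate the step that adds one node. Let $S$ be closed, and let $s$ be a maximal element of $S$ that is Lie-free at $\xi$. Put $S':=S\setminus\{s\}$ and $B:=B(s)\subset S'$. Suppose that

$$H_{A(s)}+H_{B\cup A(k)}=H_B\quad\text{for every }k\in S'. \tag{3.4}$$

Then

$$\dim H_{S'}/H_S=n_s\quad\text{and}\quad(H_{S'},H_S)\text{ is Lie-free}. \tag{3.5}$$

If $S'=B$, this is (3.3). Otherwise, the intersection of the algebras $H_{B\cup A(k)}$, $k\in S'$, is $H_{S'}$, and $H_{A(s)}\cap H_{S'}=H_S$. So (3.5) follows from (3.3) and Proposition 1(i), applied in the Lie algebra $H_B$.

*Proof of (ii).* Necessity follows by projection. For sufficiency, we show by induction that $\Sigma_S$ satisfies the rank condition for every closed $S\supset D$. If $S\ne D$, choose $s$ maximal in $S\setminus D$. Since $D$ is closed, $s$ is maximal in $S$. For $k\in S'$ we have $s\notin B\cup A(k)$, so by (b) the map $a\mapsto a_s(\xi)$ sends $H_{B\cup A(k)}$ onto $\mathbb R^{n_s}$. This is (3.4), and (3.5) completes the induction.

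*Proof of (i).* Statement (ii) with $D=\emptyset$ gives the equivalence of (a) and (b).

Assume (b), and let $(\pi,\pi')$ be a common factor. The functions $\pi(x_{A(j)})$ and $\pi'(x_{A(k)})$ solve the same equation from the same initial value along every short concatenation of forward and backward trajectories starting at $\xi$. By Chow's theorem, these concatenations fill a neighborhood of $\xi_{A(j)\cup A(k)}$. The two functions therefore coincide there, which gives (c).

Now assume (c). We prove, by induction on the closed set $S$, that

$$\dim H_T/H_S=n_S-n_T\ \text{ and }\ (H_T,H_S)\text{ is Lie-free, for every closed }T\subset S. \tag{3.6}$$

The case $T=S$ is trivial. Otherwise choose $s$ maximal in $S\setminus T$, hence in $S$. By the induction hypothesis for $S'$ and by (2.4), it suffices to prove (3.5). If $S=A(s)$, this is (3.3).

Suppose that $S\ne A(s)$ and let $k\in S'$. Both $A(s)$ and $A(k)$ are proper closed subsets of $S$, so (3.6) holds for them. In particular, both subnetworks satisfy the rank condition. Put $C:=A(s)\cap A(k)\subset B$, and let $P\subset H_C$ be the subalgebra generated by $H_{A(s)}$ and $H_{A(k)}$.

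We claim that $P=H_C$. Otherwise, apply Lemma 1 to both subnetworks, with the same $P$ and the same basis. This gives a common factor $(\pi,\pi')$. For $a\in H_C\setminus P$, the derivative of $\pi$ along $a(\xi)$ is nonzero by (2.8), although $a_C(\xi)=0$. This contradicts (c).

The pair $(H_C,H_{A(s)})$ is Lie-free by the induction hypothesis. Proposition 1(ii), applied in $H_C$, now yields

$$H_{A(s)}+H_{A(k)}=H_C.$$

Since $H_{A(s)}\subset H_B\subset H_C$, intersecting with $H_B$ gives (3.4), and hence (3.5). This proves (3.6). Taking $T=\emptyset$ and $S=\{1,\dots,N\}$ gives (a). ∎

**Remark 3.** (i) The proof of Proposition 2(ii), and hence the equivalence of (a) and (b), is valid for $C^\infty$ fields.

(ii) An analytic driftless system on $\mathbb R^n$ with unconstrained inputs is controllable exactly when it satisfies the rank condition everywhere [2]. For such a network with nodes that are Lie-free everywhere, controllability is therefore equivalent to the validity of (c) at every state.

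The next result shows that (3.2) is precisely the condition under which a system can be tested against its partners one at a time.

**Proposition 3.** Let the analytic system $\Sigma:\dot x=F(x,u)$ satisfy the rank condition at $\xi$. The following are equivalent:

- (a) $\Sigma$ has no Lie factor at $\xi$.
- (b) Let $\Sigma_1,\dots,\Sigma_p$ be any analytic systems with a common input $(u,v)$, where $v$ does not act on $\Sigma$, and fix a state of each. If their parallel connection and each pair $(\Sigma,\Sigma_i)$ satisfy the rank condition at these states, then so does the parallel connection of $\Sigma,\Sigma_1,\dots,\Sigma_p$.

**Proof:** Proposition 2(ii), with $D=\{1,\dots,p\}$, shows that (a) implies (b).

Suppose that $\pi$ is a Lie factor. Realize its Lie algebra as the algebra of right-invariant fields on a Lie group $G$. For $a$ in the Lie algebra of $\Sigma$, let $R_a$ be the corresponding right-invariant field. For $v\in T_eG$, let $\Lambda_v$ be the left-invariant field with value $v$ at the identity $e$. Consider the systems on $G$

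$$\Sigma_1:\ \dot h=\Lambda_v(h),\qquad \Sigma_2:\ \dot k=R_{F(\cdot,u)}(k)+\Lambda_v(k).$$

Left- and right-invariant fields commute. Hence the values at $(\xi,e,e)$ of the Lie algebra of the triple are the vectors

$$(a(\xi),\ v,\ R_a(e)+v).$$

Any two of the three components can be prescribed arbitrarily. However, if the last two vanish, then $R_a=0$, and so $D\pi(\xi)a(\xi)=0$. Thus (b) fails. ∎

**Example 1.** In the presence of Lie factors, no test on subfamilies of bounded size is possible, even for two inputs and subsystems of dimension three. For $N\ge3$, let $q_1,\dots,q_N$ be unit quaternions, with

$$\dot q_k=\omega_kq_k-q_k\omega_{k+1},\qquad \omega_k:=u_1\mathbf i+ku_2\mathbf j\ \ (1\le k\le N),\qquad \omega_{N+1}:=\omega_1.$$

The elements $X=(\mathbf i)_k$ and $Y=(k\mathbf j)_k$ generate $\mathfrak{su}(2)^N$. Indeed, $(\operatorname{ad}Y)^{2r}X=((-4k^2)^r\mathbf i)_k$, so a Vandermonde argument isolates $\mathbf i$ in each slot, and further brackets give the rest.

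The Lie algebra of the system is thus that of the action $q_k\mapsto g_kq_kg_{k+1}^{-1}$ of $(S^3)^N$, with indices modulo $N$. This action is transitive on any $N-1$ of the coordinates, so every proper subfamily satisfies the rank condition everywhere. The whole family satisfies it nowhere, because $\operatorname{Re}(q_1\cdots q_N)$ is conserved.

**Example 2.** Consider $N$ rigid bodies under a common torque:

$$\dot x_j=Q_j(x_j)+ub,\qquad Q_j(y):=y\times J_jy,\qquad x_j,b\in\mathbb R^3,\quad|u|\le1, \tag{3.7}$$

where each $J_j$ is symmetric with simple eigenvalues. Question 1 of [1] asks whether, for given pairwise distinct $J_j$, system (3.7) is globally controllable for an open dense set of $b$. If some $J_j-J_k$, $j\ne k$, is a multiple of the identity, then $Q_j=Q_k$ and no $b$ works. We show that *in every other case (3.7) is globally controllable for all $b$ outside a finite union of proper subspaces.*

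Outside such a union, each single body satisfies the rank condition at the origin [1, Section 4.2]. Every iterated bracket of $Q_j$ and $b$ is homogeneous, of a degree determined by the formal bracket. Hence the brackets of degree zero span the constant fields, and the Lie algebra $L_j$ of body $j$ is translation invariant. In principal axes,

$$Q_j=\alpha_1y_2y_3\partial_1+\alpha_2y_3y_1\partial_2+\alpha_3y_1y_2\partial_3,\qquad\alpha_i\ne0.$$

With $M_i:=[\partial_i,Q_j]$ we find

$$M_3=\alpha_1y_2\partial_1+\alpha_2y_1\partial_2,\qquad[M_1,M_2]=\alpha_3(\alpha_1y_2\partial_1-\alpha_2y_1\partial_2).$$

By cyclic symmetry, $L_j$ contains all $y_r\partial_s$ with $r\ne s$, and hence $\mathfrak{sl}(3)$. For $d_1+d_2+d_3=0$, the three monomials of $Q_j$ are eigenvectors of $\operatorname{ad}(\sum_i d_iy_i\partial_i)$ with eigenvalues $-2d_i$. So each belongs to $L_j$, and so does

$$[y_2y_3\partial_1,\,y_3y_1\partial_2]=y_3^2(y_2\partial_2-y_1\partial_1).$$

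A translate of this field has zero 2-jet at any prescribed point. The ideal it generates contains a nonzero constant field, and hence, by the action of $\mathfrak{sl}(3)$, all constant fields. Thus each body is Lie-free everywhere.

For a factor $\pi$ at a point $y$, the kernel of $D\pi(y)$ is invariant under the linear parts of the fields of $L_j$ vanishing at $y$. These include $\mathfrak{sl}(3)$, so the kernel is zero. A common factor of bodies $j$ and $k$ therefore gives a local isomorphism. It carries brackets of degree zero to brackets of degree zero, so it is affine. Its invertible linear part $T$ satisfies

$$Tb=b,\qquad TQ_j(y)=Q_k(Ty). \tag{3.8}$$

The second equation has finitely many invertible solutions. Indeed, $T$ maps the three axes forming $Q_j^{-1}(0)$ to those forming $Q_k^{-1}(0)$. Two solutions inducing the same bijection of axes differ by a diagonal matrix whose entries obey $t_1=t_2t_3$, $t_2=t_3t_1$, $t_3=t_1t_2$, so that $t_i=\pm1$.

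The identity is not a solution, since $J_j-J_k$ is not scalar. After excluding from the choice of $b$ the fixed spaces of these finitely many matrices, Proposition 2 gives the rank condition everywhere. Finally, the drift preserves volume and $\sum_j|x_j|^2$, so it is recurrent. The rank condition and a recurrent drift imply global controllability when zero is interior to the control set [1, Proposition 4.4].

**Remark 4.** In the fibre algebra, brackets are computed first and the remaining states are fixed afterwards. Freezing the remaining states first, as in [19, Proposition 4], can produce directions that the system does not have. For $x=(x_1,x_2)\in\mathbb R^2$ and $y\in\mathbb R$, put $\rho:=|x|^2+y^2$ and $w:=y-x_1$, and consider the driftless system with fields

$$\rho(\partial_{x_1}+\partial_y),\qquad w\,\partial_{x_2},\qquad w\,\partial_y.$$

These span $\mathbb R^3$ when $|y|>|x|$. With $y$ frozen, the fields $\rho\partial_{x_1}$, $w\partial_{x_2}$ and their bracket span $\mathbb R^2$ at every $x\ne0$. So the hypotheses of that proposition, as stated in the arXiv version, hold with $\Gamma_2(s)=s$ and $\gamma_1(s)=2s$. Yet the plane $w=0$ is invariant, and $x_2$ is constant along trajectories in it. The system is not stabilizable, so that statement needs an additional hypothesis.

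## 4. SDF-WGAS for Composite Systems without the Small-Gain Property

Consider (1.2). In this section, nodes, factors, isomorphisms and Lie algebras refer to its *driftless part*, obtained by setting $f=0$. "Every drift" means every locally Lipschitz $f$ with $f(0)=0$. We use the following form of the Lyapunov argument of [19, Section 2], combined with the standard device of dominating the drift by large inputs.

**Lemma 2.** Let $\Phi$ be $C^1$, positive definite and proper. Suppose that for every $\xi\ne0$ the Lie algebra of the driftless part contains a field $a$ with $D\Phi(\xi)a(\xi)\ne0$. Then (1.2) is SDF-WGAS for every drift, and the sampling period can be any prescribed constant $\sigma>0$.

**Proof:** Fix $\xi\ne0$ and let $\Omega:=\{\Phi<2\Phi(\xi)\}$. Let $R$ be the set reachable from $\xi$ within $\Omega$ by the driftless part, using piecewise constant controls. We claim that $c:=\inf_R\Phi$ is zero.

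Otherwise, a minimizing sequence has a limit point $\eta\in\Omega\setminus\{0\}$. The orbit of $\eta$ in $\Omega$ is an immersed manifold whose tangent space at $\eta$ contains the values of all brackets. By hypothesis, some piecewise constant control therefore steers $\eta$ within $\Omega$ to a point where $\Phi<c$. The same control does so for points of $R$ near $\eta$, a contradiction.

Since $f(0)=0$, there is a $\delta>0$ such that solutions of $\dot x=f(x)$ starting in $\{\Phi<\delta\}$ remain in $\{\Phi\le\Phi(\xi)/2\}$ for time $\sigma$. Choose a piecewise constant control $v$ on $[0,1]$ steering the driftless part, within $\Omega$, from $\xi$ into $\{\Phi<\delta\}$.

Apply to (1.2) the input $\varepsilon^{-1}v(t/\varepsilon)$ on $[0,\varepsilon]$, and zero on $(\varepsilon,\sigma]$. In the time variable $t/\varepsilon$, the drift on the first interval is $\varepsilon f$. For small $\varepsilon$, continuous dependence gives

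$$\Phi(x(\sigma))\le\tfrac12\Phi(\xi),\qquad\Phi(x(t))\le2\Phi(\xi)\quad\text{for }t\in[0,\sigma]. \tag{4.1}$$

Iterating (4.1), we get $\Phi(x(t))\le2^{1-\nu}\Phi(x(0))$ on $[\nu\sigma,(\nu+1)\sigma]$. This proves stability and attractivity. ∎

For the parallel case $A(j)=\{j\}$ we introduce two hypotheses. They allow the input fields of a subsystem to vanish at its origin, and they allow repeated subsystems. In both situations the rank condition for the composite system can fail at nonzero states.

**H1.** Each subsystem is Lie-free at each of its nonzero states.

**H2.** There are $C^1$, positive definite and proper functions $V_j$ on $\mathbb R^{n_j}$, with $DV_j\ne0$ away from zero, having the following property. Whenever subsystems $j\ne k$ have a common factor at nonzero states $\xi_j,\xi_k$, there is a local isomorphism $\varphi$ between them with

$$\varphi(\xi_j)=\xi_k,\qquad V_k\circ\varphi=V_j. \tag{4.2}$$

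**Proposition 4.** System (1.2) is SDF-WGAS for every drift in each of the following cases:

(i) At every $\xi\ne0$, all nodes are Lie-free and condition (b) or (c) of Proposition 2 holds.

(ii) The driftless part is a parallel connection satisfying H1 and H2.

**Proof:** In case (i), Proposition 2 gives the rank condition away from zero, and Lemma 2 applies with $\Phi(x)=|x|^2$.

In case (ii), put $\Phi(x):=\sum_jV_j(x_j)$ and fix $\xi\ne0$. Among the indices with $\xi_j\ne0$, call $j$ and $k$ equivalent if a local isomorphism satisfying (4.2) exists. Choose one representative from each class. By H2, no two representatives have a common factor. By H1 and Proposition 2, their parallel connection satisfies the rank condition.

Hence the Lie algebra of the whole driftless part contains a field $a$ with $DV_r(\xi_r)a_r(\xi_r)=-1$ for every representative $r$. Isomorphisms preserve brackets, so (4.2) gives the same equality for every index equivalent to $r$. Indices with $\xi_j=0$ contribute nothing, since $DV_j(0)=0$. Thus $D\Phi(\xi)a(\xi)<0$, and Lemma 2 applies. ∎

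**Remark 5.** Coron's theorem [5] states that a smooth driftless system on $\mathbb R^n$ satisfying the rank condition away from zero is globally asymptotically stabilizable by smooth time-periodic feedback. This conclusion therefore also holds in case (i) when $f=0$.

For subsystems without proper factors, the stabilization problem has an exact answer.

**Proposition 5.** Let the driftless part of (1.2) be a parallel connection of $N\ge2$ subsystems. Assume that each subsystem has complete input fields, satisfies the rank condition everywhere, has an infinite-dimensional Lie algebra, and has no proper factor at any state. Then the following are equivalent:

- (a) System (1.2) is SDF-WGAS for every drift.
- (b) The driftless part is SDF-WGAS.
- (c) The driftless parallel connection of every two subsystems is SDF-WGAS.
- (d) For $j\ne k$, every global isomorphism $\varphi:\mathbb R^{n_j}\to\mathbb R^{n_k}$ between subsystems $j$ and $k$ satisfies $\varphi(0)=0$.

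**Proof:** Clearly (a) implies (b). For an isomorphism $\varphi$, the set $\{x_k=\varphi(x_j)\}$ is closed and invariant under the driftless dynamics, for all controls. Under (b) or (c), attractivity forces it to contain the origin, which gives (d). It remains to show that (d) implies (a), since the same implication applied to pairs gives (c).

Every factor of a subsystem is a local isomorphism. By analyticity its Lie algebra is infinite-dimensional, so H1 holds. Likewise, a common factor of two subsystems gives a local isomorphism between them.

We now use the following global equivalence theorem [2, Section 5.7]. A local isomorphism between two families of complete analytic fields, each satisfying the rank condition everywhere on a connected and simply connected manifold, extends to a global isomorphism. Moreover, two global isomorphisms that agree at one point agree everywhere, because they intertwine flows that act transitively.

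By (d), for $j\ne k$ there is thus at most one global isomorphism $\varphi_{kj}$ from subsystem $j$ to subsystem $k$, and it fixes the origin. Choose an index $r$ in each isomorphism class, and for $j$ in that class define

$$V_j(x_j):=|\varphi_{rj}(x_j)|^2,\qquad\varphi_{rr}:=\mathrm{id}.$$

These functions are positive definite and proper, and have no nonzero critical points. Uniqueness gives $\varphi_{kj}=\varphi_{rk}^{-1}\circ\varphi_{rj}$, and hence $V_k\circ\varphi_{kj}=V_j$. So H2 holds, and (a) follows from Proposition 4(ii). ∎

**Example 3.** Consider

$$\dot x_j=f_j(x_1,\dots,x_N)+u_1+u_2\,p_j(x_j),\qquad x_j\in\mathbb R,\quad j=1,\dots,N, \tag{4.3}$$

where the $p_j$ are polynomials of degree at least three. Repeated brackets of $p_j\partial_s$ with $\partial_s$ produce $s^2\partial_s$ and $s^3\partial_s$. Since $[s^2\partial_s,s^r\partial_s]=(r-2)s^{r+1}\partial_s$, the Lie algebra of each subsystem consists of all polynomial fields. Hence (3.2) holds everywhere.

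A common factor of two subsystems is a local isomorphism. It preserves $\partial_s$, so it is a translation, and it amounts to an identity

$$p_k(s+c)\equiv p_j(s),\qquad j\ne k. \tag{4.4}$$

By Remark 3(ii), the driftless part of (4.3) is controllable if and only if no identity (4.4) holds. Furthermore, (4.3) is SDF-WGAS for every drift if and only if no identity (4.4) holds with $c\ne0$. Sufficiency follows from Proposition 4(ii) with $V_j(s)=s^2$. For necessity, take $f=0$ and note that the hyperplane $x_k-x_j=c$ is invariant.
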